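# A short proof of asymptotic normality for nonparametric M-estimation with mixing functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic normality of the kernel M-estimator of Chen and Zhang (2009) for α-mixing functional data. We keep their regularity and mixing-rate assumptions and drop their condition on block lengths. A telescoping identity compares the score with a sum of independent variables, and monotonicity transfers the limit to the estimator. Their centring is shown to be valid when the smoothing bias bound is at most of the order of the stochastic error. For general bandwidths and positive limit variance, it is valid exactly when a deterministic condition holds. An example shows that this condition can fail, so the published statement needs a correction. The same estimates give weak consistency and, under further rate conditions, strong consistency.

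## 1. Introduction

Central limit theorems for kernel estimators under strong mixing are usually proved by splitting the sample into large and small blocks. Masry (2005) took this route for the Nadaraya–Watson estimator with a functional regressor, and it is still followed in recent work such as Schafgans and Zinde-Walsh (2026).

We study a robust version of that estimator. Let $\{(X_j,Y_j)\}_{j\ge1}$ be stationary, with $X_j$ in a normed space $\mathcal H$ with distance $d$, and with $Y_j$ real and integrable. Put $m(z)=E[Y_1\mid X_1=z]$ and fix $x\in\mathcal H$. For a kernel $K$ and a bandwidth $h=h_n$, let $D_j=d(x,X_j)$ and $\Delta_j=K(D_j/h)$. Given a convex loss $\rho$ with derivative $\psi$, the M-estimator $m_n(x)$ is any measurable minimizer in $s$ of $\sum_{j\le n}\Delta_j\rho(Y_j-s)$. If there is no minimizer, the criterion is strictly monotone, and we take $m_n(x)=\pm\infty$ in the direction of decrease. The score is
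$$S_n(s)=\sum_{j=1}^n Z_j(s),\qquad Z_j(s)=\Delta_j\psi(Y_j-s).$$
Since $-S_n(s)$ is a subgradient of the criterion, every root of $S_n$ is a minimizer, and
$$S_n(s)>0\ \Rightarrow\ m_n(x)\ge s,\qquad S_n(s)<0\ \Rightarrow\ m_n(x)\le s.\tag{1.1}$$

Limit laws for robust kernel estimators under mixing were obtained by Boente and Fraiman (1990) in finite dimension, and by Chen and Zhang (2009) and Attouch et al. (2010) for functional data. The proof of the main result of Chen and Zhang, their Theorem 3, has two stages. The first approximates the criterion uniformly by a quadratic and uses convex analysis to obtain a linear representation of $m_n(x)$. The second treats the linear term by blocks, the Volkonskii–Rozanov inequality and truncation.

Alternatives to blocks are known. Newman (1980) compared the characteristic function of a sum of associated variables with its independent counterpart through pairwise covariances. Rio (1997) adapted Lindeberg's method to strong mixing by telescoping over the past; see also Coulon-Prieur and Doukhan (2000) and Neumann (2013). Closest to our argument are Lemma 3 of Bardet et al. (2008), which reduces a central limit theorem to covariances of exponentials, and El Machkouri (2011), who treated kernel density estimators by Lindeberg's method under minimal bandwidth conditions. El Machkouri et al. (2020) carried that method over to regression.

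Our aim is to remove both stages of Chen and Zhang's proof. The first is replaced by (1.1), a device due to Huber (1964). For the second, we telescope twice, in the manner of Bardet et al. and of Rio, using the *uncentred* summands. These vanish unless $D_j\le h$, so each resulting term can be bounded like a covariance in the variance calculation. We need no blocks, no cut-off between short and long lags, and no Taylor expansion of a function of the dependent sum. We quote only Davydov's inequality and the central limit theorem for bounded independent variables.

One qualification is unavoidable: Theorem 3 of Chen and Zhang is false for some of the bandwidths it allows. We prove it in the range $n\varphi(h)h^{2\beta}=O(1)$, with $\varphi$ and $\beta$ as in Section 2. When the limit variance is positive, we also characterize all other cases in which it is true.

Section 2 states the assumptions and results, and Section 3 proves them. Section 4 gives the counterexample and a corrected centring. The two quoted lemmas are in the Appendix.

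## 2. Assumptions and main results

Let $\mathcal F_j^k$ be the σ-algebra generated by the observations with indices from $j$ to $k$, and put
$$\alpha(l)=\sup\{|P(A\cap B)-P(A)P(B)|:\ j\ge1,\ A\in\mathcal F_1^j,\ B\in\mathcal F_{j+l}^\infty\},\qquad l\ge1.$$
Write $\varepsilon_j=Y_j-m(X_j)$. Below, $z$ and $z'$ range over a neighbourhood of $x$, and $s$ ranges over a nondegenerate compact interval $I$ centred at $m(x)$.

**A1.** $K$ is measurable, nonnegative and bounded, and vanishes outside $[0,1]$.

**A2.** $\rho$ is convex with derivative $\psi$. At a corner of $\rho$, $\psi$ takes any value between the one-sided derivatives.

**A3.** (i) For small $u$, $P(D_1\le u)=\varphi(u)f_1(x)$, where $f_1(x)>0$, $\varphi$ is absolutely continuous and $\varphi(0)=0$.

(ii) $\sup_{j\ne k}P(D_j\le h,\ D_k\le h)=O(\varphi^2(h))$.

(iii) $(h/\varphi(h))\int_0^1K^p(v)\varphi'(hv)\,dv\to K_p\in(0,\infty)$ for $p=1,2$.

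**A4.** (i) $E[\psi(\varepsilon_1+u)\mid X_1=z]=\lambda_1(z)u+o(u)$ as $u\to0$, uniformly in $z$, where $\lambda_1$ is continuous and $\lambda_1(x)\ne0$.

(ii) For some $r>2$, $E|\psi(Y_1-s)|^r<\infty$, and the functions
$$g_1(z,s)=E[\psi^2(Y_1-s)\mid X_1=z],\qquad g_2(z,s)=E[|\psi(Y_1-s)|^r\mid X_1=z]$$
are continuous in $z$. Also $E[(\psi(\varepsilon_1+u)-\psi(\varepsilon_1))^2\mid X_1=z]\le\lambda_2(u)$, where $\lambda_2(u)\to\lambda_2(0)=0$ as $u\to0$.

(iii) $E[\psi(Y_j-s)\psi(Y_k-s)\mid X_j=z,X_k=z']$ is bounded uniformly in $z,z',s$ and $j\ne k$.

**A5.** $|m(z)-m(x)|\le Cd^\beta(z,x)$ for some $\beta>0$.

**A6.** $\sum_{l\ge1}l^\delta\alpha(l)^{1-2/r}<\infty$ for some $\delta>1-2/r$.

**Remark 1.** These assumptions are taken from Chen and Zhang. We read A3(i) as an identity and A4(i) as uniform in $z$, as their proofs do. Their bound on the $r$th moment of the increments of $\psi$ is not needed. There is no absolute value inside the expectation in A4(iii), and $\psi$ may be unbounded or discontinuous. Since $\psi$ is nondecreasing, $\lambda_1(x)>0$.

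From now on, $\varphi=\varphi(h)$, $N=n\varphi$, and
$$b_n(s)=\frac{EZ_1(s)}{\varphi},\qquad a=\lambda_1(x)f_1(x)K_1,\qquad \tau^2=g_1(x,m(x))f_1(x)K_2,$$
$$B_n=b_n(m(x)),\qquad \mu_n=B_n/a,\qquad \sigma=\tau/a.$$

**Theorem 1.** *Let A1–A6 hold, and let $h\to0$ and $N\to\infty$. Then $m_n(x)\to m(x)$ in probability.*

**Theorem 2.** *Add to the conditions of Theorem 1 that, for some positive $A_n\uparrow\infty$,*
$$\sum_nA_n^{-r}<\infty,\qquad \frac{n\varphi^2}{A_n^2\log^2n}\to\infty,\qquad \sum_l l^2\alpha(l)<\infty.\tag{2.1}$$
*Then $m_n(x)\to m(x)$ almost surely.*

**Remark 2.** Chen and Zhang also take $A_n$ increasing in their proof. Their condition $\sum_n(A_n/\varphi)^{1/2}n^{1/2}\alpha([n^{1/2}])<\infty$ implies the last part of (2.1), because $[n^{1/2}]=l$ for $2l+1$ values of $n$.

**Theorem 3.** *Under the conditions of Theorem 1, $B_n=O(h^\beta)$ and the following statements hold.*

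(i) *If $Nh^{2\beta}=O(1)$, then*
$$\sqrt N\,(m_n(x)-m(x)-\mu_n)\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{2.2}$$

(ii) *Whether or not $Nh^{2\beta}$ is bounded, let $c_n\to m(x)$ be nonrandom. Then $\sqrt N(m_n(x)-c_n)\xrightarrow{d}\mathcal N(0,\sigma^2)$ provided that*
$$\sqrt N\,b_n(c_n+t/\sqrt N)\to-at\qquad\text{for every }t\ne0.\tag{2.3}$$
*If $\sigma>0$, condition (2.3) is also necessary.*

**Remark 3.** The block argument of Chen and Zhang requires integers $v_n\to\infty$ with $v_n=o(\sqrt N)$ and $(n/\varphi)^{1/2}\alpha(v_n)\to0$. We need no such sequence.

On the other hand, they state (2.2) without a bound on $Nh^{2\beta}$, and Example 1 refutes that statement. Their expansions (3.31)–(3.32) hold for $|s-m(x)|\le c/\sqrt N$, a window which the estimator leaves when the bias dominates. For $\sigma>0$, part (ii) with $c_n=m(x)+\mu_n$ covers every case in which their conclusion is true.

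## 3. Proofs of the main results

Throughout, $n$ is large, so that $\varphi\le1$. We write $Z_j=Z_j(s)$ with $s\in I$. Constants $C$ do not depend on $n$, $s$, the indices, or the truncation level $L$ below. We first collect the moment and covariance bounds. Given these, the proof of Theorem 3 can be read on its own.

*Moments.* By A3, $E\Delta_1^p/\varphi\to f_1(x)K_p$ for $p=1,2$. As $n\to\infty$ and $v\to0$, A4(i) and A5 give, uniformly on $\{D_1\le h\}$,
$$E[\psi(Y_1-m(x)-v)\mid X_1]=\lambda_1(x)\{m(X_1)-m(x)-v\}+o(h^\beta+|v|).$$
Multiplying by $\Delta_1/\varphi$ and taking expectations, we obtain
$$B_n=O(h^\beta),\qquad b_n(m(x)+v)=B_n-av+o(h^\beta+|v|).\tag{3.1}$$

Since $\psi$ is monotone, $g_2(z,s)$ is at most the sum of its values at the two ends of $I$, and so it is bounded for $z$ near $x$. By Minkowski's inequality,
$$|g_1^{1/2}(z,s)-g_1^{1/2}(z,m(x))|\le\lambda_2^{1/2}(m(z)-s)+\lambda_2^{1/2}(m(z)-m(x)),$$
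so $g_1$ is jointly continuous at $(x,m(x))$. Therefore
$$E|Z_1|^p\le C\varphi\quad(1\le p\le r),\qquad EZ_1^2(s_n)/\varphi\to\tau^2\quad\text{if }s_n\to m(x).\tag{3.2}$$
For $L\ge1$, put $V_j=Z_j1(|Z_j|\le L)$ and $W_j=Z_j-V_j$. Then
$$E|W_1|^p\le L^{p-r}E|Z_1|^r\le C\varphi L^{p-r},\qquad p=1,2.\tag{3.3}$$

*Covariances.* Let $\gamma=1-2/r$, $\kappa=\gamma/(1+\gamma)$ and $w_l=\min\{\varphi^{1/2},\alpha(l)^\kappa\}$. The sequence
$$\alpha(l)^\kappa=(l^\delta\alpha(l)^\gamma)^{1-\kappa}(l^{-\delta/\gamma})^\kappa\le l^\delta\alpha(l)^\gamma+l^{-\delta/\gamma}$$
is summable by A6. As $\varphi\to0$, dominated convergence gives
$$\eta_n:=\sum_{l\ge1}w_l\to0.\tag{3.4}$$

Let $k=j+l$ with $l\ge1$. By A3(ii), A4(iii) and (3.2), $|\operatorname{Cov}(Z_j,Z_k)|\le C\varphi^2$. Lemma 1 in the Appendix gives the second bound $C\varphi^{2/r}\alpha(l)^\gamma$. Hence
$$|\operatorname{Cov}(Z_j,Z_k)|\le C\varphi\min\{\varphi,(\alpha(l)/\varphi)^\gamma\}\le C\varphi w_l.\tag{3.5}$$
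The last step holds because $\varphi>\alpha(l)^\kappa$ implies $(\alpha(l)/\varphi)^\gamma\le\alpha(l)^\kappa$.

Next, let $\xi$ and $\zeta$ be complex variables, measurable with respect to $\mathcal F_1^j$ and $\mathcal F_k^\infty$ respectively. Suppose that $|\xi|\le|Z_j|$ and $|\zeta|\le|Z_k|$, and that one of $\xi,\zeta$ is bounded by $L$. Write $\operatorname{Cov}(\xi,\zeta)=E\xi\zeta-E\xi\,E\zeta$. The product $\xi\zeta$ vanishes outside $\{D_j\le h,D_k\le h\}$, so Hölder's inequality gives
$$|\operatorname{Cov}(\xi,\zeta)|\le L\|Z_1\|_r(C\varphi^2)^{1-1/r}+C\varphi^2\le CL\varphi^{2-1/r}.$$
Lemma 1, with exponents $r$ and $\infty$, gives the second bound $CL\varphi^{1/r}\alpha(l)^{1-1/r}$. Hence
$$|\operatorname{Cov}(\xi,\zeta)|\le CL\varphi\min\{\varphi,\alpha(l)/\varphi\}^{1-1/r}\le CL\varphi w_l.\tag{3.6}$$
Here we used $\min\{\varphi,\alpha(l)/\varphi\}\le\alpha(l)^{1/2}$ and $1-1/r=(1+\gamma)/2\ge\max\{1/2,2\kappa\}$.

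**Proof of Theorem 1.** Fix a small $v>0$. By (3.1), for large $n$ we have $b_n(m(x)-v)\ge av/2$ and $b_n(m(x)+v)\le-av/2$. In view of (1.1), it suffices to show that
$$(S_n(s)-ES_n(s))/N\to0\qquad\text{for }s=m(x)\pm v\tag{3.7}$$
in probability. This holds because $\operatorname{Var}S_n(s)\le CN$, by (3.2), (3.4) and (3.5). □

**Proof of Theorem 2.** We show that (3.7) holds almost surely. Take $L=A_n$. By Markov's inequality, $\sum_jP(\|K\|_\infty|\psi(Y_j-s)|>A_j)<\infty$. Since $A_n\uparrow\infty$, almost surely $W_1=\dots=W_n=0$ for all large $n$. Also $EW_1/\varphi\to0$ by (3.3). It remains to treat the sum of $\bar V_j=V_j-EV_j$.

We use the classical fourth-moment argument (see Doukhan and Louhichi, 1999). Let $l$ be the largest gap between consecutive members of $j_1\le j_2\le j_3\le j_4$, and put $\alpha(0)=1$. Lemma 1, applied across this gap, gives
$$|E\bar V_{j_1}\bar V_{j_2}\bar V_{j_3}\bar V_{j_4}|\le CL^4\alpha(l)+|E\bar V_{j_1}\bar V_{j_2}|\,|E\bar V_{j_3}\bar V_{j_4}|.$$
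At most $3n(l+1)^2$ quadruples have largest gap $l$. Moreover, $\sum_{j\le k\le n}|E\bar V_j\bar V_k|\le CLN$ by (3.2), (3.4) and (3.6). Thus (2.1) yields
$$E\Big(\frac1N\sum_{j=1}^n\bar V_j\Big)^4\le C\Big(\frac{nL^4}{N^4}+\frac{L^2}{N^2}\Big)\le\frac C{n\log^2n}.$$
This is summable, so Markov's inequality and the Borel–Cantelli lemma finish the proof. □

**Proof of Theorem 3.** The bound on $B_n$ is in (3.1). We first show that, for every nonrandom $s_n\to m(x)$,
$$\frac{S_n(s_n)-ES_n(s_n)}{\sqrt N}\xrightarrow{d}\mathcal N(0,\tau^2).\tag{3.8}$$
Take $s=s_n$, and let $L\to\infty$ so slowly that $L\eta_n\to0$ and $L/\sqrt N\to0$. Since
$$\operatorname{Cov}(W_j,W_k)=\operatorname{Cov}(Z_j,Z_k)-\operatorname{Cov}(V_j,Z_k)-\operatorname{Cov}(W_j,V_k),$$
the bounds (3.3), (3.5) and (3.6) give
$$\frac1N\operatorname{Var}\sum_{j=1}^nW_j\le CL^{2-r}+CL\eta_n\to0.$$
We may therefore replace $Z_j$ by $V_j$ in (3.8).

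Fix $\theta\ne0$. Put $u_j=\exp(\mathrm i\theta V_j/\sqrt N)$, $\Pi_0=1$ and $\Pi_k=u_1\cdots u_k$. From $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(u_j-1)$ we get
$$E\Pi_k-Eu_1\,E\Pi_{k-1}=\operatorname{Cov}(\Pi_{k-1},u_k)=\sum_{j<k}\operatorname{Cov}\big(\Pi_{j-1}(u_j-1),\,u_k-1\big).$$
Now $|\Pi_{j-1}|=1$ and $|u_j-1|\le|\theta V_j|/\sqrt N$. So (3.6) applies to each covariance on the right, once both arguments are multiplied by $\sqrt N/\theta$. As $|Eu_1|\le1$, iteration over $k$ gives
$$|E\Pi_n-(Eu_1)^n|\le\frac{\theta^2}N\sum_{j<k\le n}CL\varphi w_{k-j}\le C\theta^2L\eta_n\to0.\tag{3.9}$$

Here $E\Pi_n$ is the characteristic function of $\sum_jV_j/\sqrt N$, and $(Eu_1)^n$ is that of a sum of $n$ independent copies of $V_1/\sqrt N$. Centring multiplies both by the same number of modulus one. The copies are bounded by $L/\sqrt N\to0$, and by (3.2) and (3.3) their total variance is
$$\{EZ_1^2-EW_1^2-(EV_1)^2\}/\varphi\to\tau^2.$$
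Lemma 2 and (3.9) now prove (3.8).

To prove (ii), fix $t\ne0$, and put $s_n=c_n+t/\sqrt N$ and $T_n=\sqrt N(m_n(x)-c_n)$. By (1.1),
$$P(T_n<t)\le P(S_n(s_n)\le0),\qquad P(S_n(s_n)<0)\le P(T_n\le t).\tag{3.10}$$
Under (2.3), the limit (3.8) gives $S_n(s_n)/\sqrt N\xrightarrow{d}\mathcal N(-at,\tau^2)$. This law has no atom at $0$, even if $\tau=0$. Both probabilities involving $S_n$ therefore tend to $G(t)$, where $G$ is the distribution function of $\mathcal N(0,\sigma^2)$. Thus
$$\limsup P(T_n<t)\le G(t)\le\liminf P(T_n\le t)\qquad\text{for all }t\ne0,$$
and so $T_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Conversely, suppose that this convergence holds and that $\sigma>0$. The distribution functions in (3.8) then converge uniformly. Hence both probabilities involving $S_n$ equal $\Phi(-\sqrt Nb_n(s_n)/\tau)+o(1)$, where $\Phi$ is the standard normal distribution function. By (3.10), this quantity tends to $\Phi(at/\tau)$, which gives (2.3).

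Finally, take $c_n=m(x)+\mu_n$. By (3.1),
$$\sqrt N\,b_n(c_n+t/\sqrt N)=-at+o(1+\sqrt Nh^\beta).$$
So (2.3) holds when $Nh^{2\beta}=O(1)$, and (i) follows. □

## 4. Examples

The first example shows that (2.2) can fail when $Nh^{2\beta}$ is unbounded. The second gives a smoothness condition under which a small change of centring restores the limit.

**Example 1.** Let $\mathcal H=\mathbb R$, $x=0$, $K=1_{[0,1]}$ and $\psi=\operatorname{sign}$. Let the variables $X_j,U_j$, $j\ge1$, be independent and uniform on $[-1,1]$, and put
$$Y_j=|X_j|+\frac{U_j}{1+|X_j|}.$$
Then $m(z)=|z|$, $\beta=1$, $\varphi(u)=u$ and $f_1(0)=K_1=K_2=g_1=g_2=1$. For $|u|\le1/2$ and $p\ge1$,
$$E[\psi(\varepsilon_1+u)\mid X_1=z]=(1+|z|)u,\qquad E[|\psi(\varepsilon_1+u)-\psi(\varepsilon_1)|^p\mid X_1=z]\le2^p|u|.$$
The data are independent and $\psi$ is bounded, so all the hypotheses of Chen and Zhang's Theorem 3 hold whenever $h\to0$ and $nh\to\infty$. We have $a=\sigma=1$ and, for small $h$ and $|s|$,
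$$b_n(s)=\frac1h\int_0^h(1+z)(z-s)\,dz=\mu_n-\Big(1+\frac h2\Big)s,\qquad \mu_n=\frac h2+\frac{h^2}3.$$
Condition (2.3) holds with $c_n=\mu_n/(1+h/2)$, and $c_n-\mu_n\sim-h^2/4$. Take $h=n^{-1/5}$, so that $\sqrt N=h^{-2}$. Theorem 3(ii) gives
$$\sqrt N\,(m_n(0)-m(0)-\mu_n)\xrightarrow{d}\mathcal N(-1/4,\,1),$$
which contradicts (2.2). For $h=n^{-1/6}$, the left side tends to $-\infty$ in probability.

**Example 2.** Assume the conditions of Theorem 1, and suppose also that
$$E[\psi(\varepsilon_1+u)-\psi(\varepsilon_1+u')\mid X_1=z]=(\lambda_1(x)+o(1))(u-u')\quad\text{as }(z,u,u')\to(x,0,0).$$
This holds for $\psi(y)=y$. It holds for $\psi=\operatorname{sign}$ if the conditional error density is jointly continuous at $(x,0)$. Integrating against $\Delta_1/\varphi$ gives
$$b_n(s)-b_n(s')=-(a+o(1))(s-s')\qquad\text{as }n\to\infty,\ s,s'\to m(x).$$
For large $n$, therefore, $b_n$ is continuous near $m(x)$ and has a zero $c_n=m(x)+\mu_n(1+o(1))$. Taking $s'=c_n$ verifies (2.3). Hence $\sqrt N(m_n(x)-c_n)\xrightarrow{d}\mathcal N(0,\sigma^2)$, with no bound on $Nh^{2\beta}$.

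## Appendix

Lemma 1 is Davydov's inequality. For real variables it holds with constant 8 (Hall and Heyde, 1980, Theorem A.5 and Corollaries A.1–A.2), and the complex case follows by separating real and imaginary parts. Lemma 2 is a special case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2); for $\tau=0$ it follows from Chebyshev's inequality.

**Lemma 1.** *Let $p,q\in(1,\infty]$ with $1/p+1/q<1$. If $\xi\in L^p$ and $\zeta\in L^q$ are complex variables, measurable with respect to $\mathcal F_1^j$ and $\mathcal F_{j+l}^\infty$ respectively, then*
$$|E\xi\zeta-E\xi\,E\zeta|\le32\,\alpha(l)^{1-1/p-1/q}\|\xi\|_p\|\zeta\|_q.$$

**Lemma 2.** *For each $n$, let $\xi_{n,1},\dots,\xi_{n,n}$ be i.i.d. real variables, bounded in absolute value by a constant that tends to $0$ as $n\to\infty$. If $n\operatorname{Var}\xi_{n,1}\to\tau^2$, then $\sum_{j=1}^n(\xi_{n,j}-E\xi_{n,j})\xrightarrow{d}\mathcal N(0,\tau^2)$.*

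## References

Attouch, M., Laksaci, A., Ould-Saïd, E., 2010. Asymptotic normality of a robust estimator of the regression function for functional time series data. J. Korean Statist. Soc. 39, 489–500.

Bardet, J.-M., Doukhan, P., Lang, G., Ragache, N., 2008. Dependent Lindeberg central limit theorem and some applications. ESAIM Probab. Statist. 12, 154–172.

Billingsley, P., 1995. Probability and Measure, third ed. Wiley, New York.

Boente, G., Fraiman, R., 1990. Asymptotic distribution of robust estimators for nonparametric models from mixing processes. Ann. Statist. 18, 891–906.

Chen, J., Zhang, L., 2009. Asymptotic properties of nonparametric M-estimation for mixing functional data. J. Statist. Plann. Inference 139, 533–546.

Coulon-Prieur, C., Doukhan, P., 2000. A triangular central limit theorem under a new weak dependence condition. Statist. Probab. Lett. 47, 61–68.

Doukhan, P., Louhichi, S., 1999. A new weak dependence condition and applications to moment inequalities. Stochastic Process. Appl. 84, 313–342.

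El Machkouri, M., 2011. Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. Stat. Inference Stoch. Process. 14, 73–84.

El Machkouri, M., Fan, X., Reding, L., 2020. On the Nadaraya–Watson kernel regression estimator for irregularly spaced spatial data. J. Statist. Plann. Inference 205, 92–114.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.

Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101.

Masry, E., 2005. Nonparametric regression estimation for dependent functional data: asymptotic normality. Stochastic Process. Appl. 115, 155–177.

Neumann, M.H., 2013. A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. ESAIM Probab. Statist. 17, 120–134.

Newman, C.M., 1980. Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74, 119–128.

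Rio, E., 1997. About the Lindeberg method for strongly mixing sequences. ESAIM Probab. Statist. 1, 35–61.

Schafgans, M., Zinde-Walsh, V., 2026. Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
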